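# SHAP values via equal splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP values attribute a prediction to individual features through a sum over exponentially many coalitions. Gorji, Amrollahi and Krause showed that this sum has a closed form for a predictor with $n$ binary features and $k$ nonzero Fourier coefficients. With a background dataset $\mathcal D$, their formula gives all SHAP values in $\Theta(n\cdot|\mathcal D|\cdot k)$ operations. We give a short, self-contained proof of their theorem in full. For one frequency and one background point, every feature either flips the sign of the basis function or does nothing. The features that flip it are interchangeable, so they share the total change equally, and this share is the closed form. The proof needs no binomial identity, integral or further change of basis.

## 1 Introduction

A common way to explain a prediction $h(x^*)$ is to divide it among the features of the instance $x^*$. *SHAP values* (Lundberg and Lee, 2017) do so by treating the features as players in a cooperative game and paying each one its Shapley value (Shapley, 1953). The definition ranges over all coalitions of features, so fast exact computation depends on structure in $h$.

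Gorji et al. (2025) exploit sparsity in the *Walsh-Hadamard*, or *Fourier*, basis. Their main theorem, which underlies the FourierSHAP algorithm, expresses the SHAP values as a sum over frequencies and background points. To prove it, they group coalitions by two cardinalities and obtain a double sum of ratios of binomial coefficients. They evaluate that sum with a factorial identity and a double-counting argument.

Shorter derivations are available from other work. One can expand a basis function into unanimity games (Grabisch, 2016; Fumagalli et al., 2026) and evaluate an alternating binomial sum. One can also use the integral of Owen (1972), whose specialization to product games (Mohammadi et al., 2026) covers the Fourier basis. Both routes first rewrite the value of a single feature and then calculate it. We compare them with our proof in Appendix A.

**Our contributions:** We show that this calculation can be skipped. Shapley determined the value of a unanimity game by noting that its active players are interchangeable and that their total is known. We observe that, once the background point is fixed, his reasoning applies directly to a Fourier basis function. Two evaluations of that function then give the total to be split, and linearity gives the theorem. Every property of the Shapley value that we use is proved from its defining sum.

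## 2 Background

This section fixes our notation, which follows Gorji et al. (2025).

### 2.1 Shapley values

A *game* on the players $[n]=\{1,\dots,n\}$ is a function $v:2^{[n]}\to\mathbb R$. We do not require $v(\emptyset)=0$. Player $i$ has the *Shapley value*

$$
\phi_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\bigl(v(S\cup\{i\})-v(S)\bigr), \tag{1}
$$

which is linear in $v$.

Fix a predictor $h:\{0,1\}^n\to\mathbb R$ and an instance $x^*\in\{0,1\}^n$. A *background dataset* $\mathcal D$ is a nonempty finite list of points of $\{0,1\}^n$, possibly with repetitions. Labels play no role, so we omit them. Write $(x^*_S,x_{[n]\setminus S})$ for the point that agrees with $x^*$ on $S$ and with $x$ elsewhere. The (interventional) *SHAP values* of $h$ are $\phi_i^h\triangleq\phi_i(v_h)$, where

$$
v_h(S)\triangleq\frac1{|\mathcal D|}\sum_{x\in\mathcal D}h(x^*_S,x_{[n]\setminus S}). \tag{2}
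$$

### 2.2 Fourier representations

Each *frequency* $f\in\{0,1\}^n$ has a basis function $\Psi_f(x)=(-1)^{\langle f,x\rangle}$, where $\langle f,x\rangle=\sum_jf_jx_j$. The Fourier representation of $h$ is

$$
h=\sum_{f\in\operatorname{supp}(h)}\widehat h(f)\,\Psi_f, \tag{3}
$$

where $\operatorname{supp}(h)$ is the set of frequencies with nonzero coefficient.

The background section of Gorji et al. places a factor $2^{-n/2}$ before this sum, whereas their theorem treats it as part of $\widehat h(f)$. We use the convention of their theorem. Under the other convention, the right side of Equation 5 below is multiplied by $2^{-n/2}$.

## 3 Interchangeable players split the total equally

We need one fact about games. It combines the null-player, symmetry and efficiency properties of Shapley (1953).

**Proposition 1.** *Let $T\subseteq[n]$, and suppose that $v(S)$ depends only on $|S\cap T|$. Then $\phi_i(v)=0$ for $i\notin T$, and*

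$$
\phi_i(v)=\frac{v([n])-v(\emptyset)}{|T|}\qquad\text{for } i\in T.
$$

*(Proof in Appendix B.1)*

The game $v_h$ need not have this form, even when $h$ is a single basis function, because the dataset can treat different features differently. We therefore apply the proposition before averaging over $\mathcal D$.

## 4 Deriving SHAP values from the equal split

For one frequency $f$ and one background point $x$, define

$$
v_{f,x}(S)\triangleq\Psi_f(x^*_S,x_{[n]\setminus S}),\qquad
T\triangleq\{j\in[n]\mid f_j=1,\ x_j\ne x_j^*\}.
$$

**Lemma 1.** *We have $\phi_i(v_{f,x})=0$ for $i\notin T$, and*

$$
\phi_i(v_{f,x})=\frac{\Psi_f(x^*)-\Psi_f(x)}{|T|}=-2\,\Psi_f(x)\,\frac{|T|\bmod 2}{|T|}\qquad\text{for } i\in T. \tag{4}
$$

*(Proof in Appendix B.2)*

The features in $T$ act as identical switches on the sign of $\Psi_f$. An even number of switches restores the sign and leaves nothing to share. An odd number reverses it and leaves $-2\Psi_f(x)$ to be shared among $|T|$ features. For example, take $f=(1,1,1,1)$, $x=(0,0,0,0)$ and $x^*=(1,1,1,0)$. The output falls from $1$ to $-1$, and the values are $(-\frac23,-\frac23,-\frac23,0)$.

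Adding up these shares gives the main theorem.

**Theorem 2** (Gorji et al., 2025, Theorem 2). *Let $h:\{0,1\}^n\to\mathbb R$ be given by Equation 3, with $k=|\operatorname{supp}(h)|$. For every instance $x^*$, background dataset $\mathcal D$ and feature $i\in[n]$,*

$$
\phi_i^h=-\frac2{|\mathcal D|}\sum_{f\in\operatorname{supp}(h)}\widehat h(f)\,f_i\sum_{x\in\mathcal D}\mathbf 1_{x_i\ne x_i^*}\,(-1)^{\langle f,x\rangle}\,\frac{(|A|+1)\bmod2}{|A|+1}, \tag{5}
$$

*where $A\triangleq\{j\in[n]\mid x_j\ne x^*_j,\ j\ne i,\ f_j=1\}$. The whole vector $(\phi_1^h,\dots,\phi_n^h)$ can be computed with $\Theta(n\cdot|\mathcal D|\cdot k)$ floating point operations. (Proof in Appendix B.3)*

As in the original, the frequencies may have any degree, the dataset is arbitrary, and $\Theta(\cdot)$ is the operation count of the algorithm. In Equation 5, the denominator $|A|+1$ counts the features that share the change, and the parity records whether there is any change to share.

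## Conclusions

The FourierSHAP formula is a weighted sum of equal splits, one for each frequency and background point. Reading it this way removes the combinatorial calculation from its proof. Appendix C describes how far the argument extends beyond binary features.

## References

F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran, and R. T. Witter. An odd estimator for Shapley values. In *International Conference on Machine Learning*, 2026. arXiv:2602.01399.

A. Gorji, A. Amrollahi, and A. Krause. SHAP values via sparse Fourier representation. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2410.06300.

M. Grabisch. *Set Functions, Games and Capacities in Decision Making*. Springer, 2016.

J. C. Harsanyi. A simplified bargaining model for the n-person cooperative game. *International Economic Review*, 4(2):194–220, 1963.

J. S. Kang, L. Butler, A. Agarwal, Y. E. Erginbas, R. Pedarsani, K. Ramchandran, and B. Yu. SPEX: Scaling feature interaction explanations for LLMs. arXiv:2502.13870, 2025.

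G. Laberge and Y. Pequignot. Understanding interventional TreeSHAP: How and why it works. arXiv:2209.15123, 2022.

S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *Advances in Neural Information Processing Systems*, 2017.

S. M. Lundberg et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2(1):56–67, 2020.

M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, and S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

G. Owen. Multilinear extensions of games. *Management Science*, 18(5):64–79, 1972.

L. S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, pages 307–317. Princeton University Press, 1953.

G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

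C. Wendler. *Machine Learning on Non-Euclidean Domains: Powersets, Lattices, Posets*. PhD thesis, ETH Zürich, 2023.

Z. Zhou, R. Mee, H. Hamers, and W. Zheng. Fast approximation of Shapley values through fractional factorial designs. *Journal of the American Statistical Association*, 2025.

## A Relevant work

### A.1 Other routes to the formula

Up to sign, the game $v_{f,x}$ is the parity game $\chi_T(S)=(-1)^{|S\cap T|}$. Any derivation of Equation 5 therefore determines $\phi_i(\chi_T)$ for $i\in T$. Write $t=|T|$.

**Counting coalitions.** Gorji et al. (2025, Appendix B.2) reduce the problem to

$$
\phi_i(\chi_T)=-2\sum_{a=0}^{t-1}(-1)^a\sum_{b=0}^{n-t}\frac{\binom{t-1}{a}\binom{n-t}{b}}{n\binom{n-1}{a+b}}.
$$

They then prove two binomial identities to show that the inner sum equals $1/t$.

**Changing basis.** Let $u_U(S)=\mathbf 1_{U\subseteq S}$ be the unanimity game of $U$. One expands $\chi_T=\sum_{U\subseteq T}(-2)^{|U|}u_U$ (Grabisch, 2016; Fumagalli et al., 2026) and applies the dividend formula of Harsanyi (1963). It then remains to evaluate $\sum_{s=1}^t\binom{t-1}{s-1}(-2)^s/s$. The dividend formula already rests on an equal split for each $u_U$. We make that split once, for $\chi_T$ itself, which removes both the expansion and the binomial sum.

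**Integrating.** Following Owen (1972), Mohammadi et al. (2026, Proposition 1) write the weights in Equation 1 as Beta integrals and factor the coalition sum under the integral sign. For $\chi_T$, this leaves $-2\int_0^1(1-2p)^{t-1}\,dp$ to be evaluated. Their method handles all product games. For parity games, our proof does without the Beta integral, the factorization and the final integration.

The value of a parity game also appears in formulas for the Shapley value in terms of the Fourier coefficients of the *game*, rather than of the predictor. See Fumagalli et al. (2026) and Uribarri and Matakos (2026, Lemma 32). The former credit Wendler (2023), Zhou et al. (2025) and Kang et al. (2025) alongside Gorji et al. We cite these formulas for their statements, and our comparison of proofs concerns the three routes above.

### A.2 Origins of the ingredients

Random orders and the equal-split argument are due to Shapley (1953), and we claim no novelty for Proposition 1. Treating one background point at a time and discarding null features is standard for interventional TreeSHAP (Lundberg et al., 2020; Laberge and Pequignot, 2022). The reduction to a single frequency is that of Gorji et al., whose operation count also uses the set $T$ under the name $\tilde A$. Our contribution is to replace their evaluation of the coalition sum by the symmetry of this set.

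## B Proofs

### B.1 Proof of Proposition 1

*Proof.* Let the players arrive in a uniformly random order, and let $\Delta_i$ be the change in $v$ when $i$ joins those already present. For $S\subseteq[n]\setminus\{i\}$, exactly $|S|!\,(n-|S|-1)!$ of the $n!$ orders have $S$ as the set of predecessors of $i$. So Equation 1 says that $\phi_i(v)=\mathbb E[\Delta_i]$.

- If $i\notin T$, then $\Delta_i=0$, so $\phi_i(v)=0$.
- If $i,j\in T$, swapping their positions is a bijection on orders that preserves the number of members of $T$ in every initial segment. It therefore exchanges $\Delta_i$ and $\Delta_j$, so $\phi_i(v)=\phi_j(v)$.
- In every order the changes telescope, so $\sum_i\phi_i(v)=v([n])-v(\emptyset)$.

Thus the members of $T$ have equal values that add up to $v([n])-v(\emptyset)$. ∎

### B.2 Proof of Lemma 1

*Proof.* Replacing $x_j$ by $x_j^*$ flips the sign of $\Psi_f$ exactly when $j\in T$. Hence

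$$
v_{f,x}(S)=(-1)^{|S\cap T|}\,\Psi_f(x),
$$

and Proposition 1 applies. The total to be split is

$$
\Psi_f(x^*)-\Psi_f(x)=\bigl((-1)^{|T|}-1\bigr)\Psi_f(x)=-2\,\Psi_f(x)\,(|T|\bmod 2).\qquad\blacksquare
$$

### B.3 Proof of Theorem 2

*Proof.* By Equations 2 and 3 and the linearity of Equation 1,

$$
\phi_i^h=\frac1{|\mathcal D|}\sum_{f\in\operatorname{supp}(h)}\widehat h(f)\sum_{x\in\mathcal D}\phi_i(v_{f,x}).
$$

The indicator of $i\in T$ is $f_i\mathbf 1_{x_i\ne x_i^*}$, and $|T|=|A|+1$ whenever $i\in T$. Substituting Lemma 1 gives Equation 5.

To compute all $n$ values, start from the zero vector. For each pair $(f,x)$, find $T$ and $\Psi_f(x)$ in one pass over the coordinates. If $|T|$ is odd, add $-2\widehat h(f)\Psi_f(x)/(|\mathcal D|\,|T|)$ to every entry indexed by $T$. There are $k|\mathcal D|$ pairs, and each costs $\Theta(n)$ operations. ∎

## C Limitations & Future Work

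**Non-binary features.** The proof uses only that each feature either flips a sign or does nothing. Let the features take values in arbitrary sets $\mathcal X_j$, and let $\Psi(x)=\prod_j\sigma_j(x_j)$ for any functions $\sigma_j:\mathcal X_j\to\{-1,1\}$. Then Lemma 1 and its proof hold for $\Psi$, with $T=\{j\mid\sigma_j(x_j)\ne\sigma_j(x_j^*)\}$.

This covers decision trees with real thresholds, a case that Gorji et al. (2025, Appendix F.1) leave as future work for their method. The two branches of a test have indicators $(1\pm s)/2$, where $s$ is a $\pm1$-valued function of one feature. Multiply these out along each root-to-leaf path and group the signs by feature. This writes a tree of depth $d$ as a linear combination of at most $4^d$ functions of the form $\Psi$. Their equal splits add up to the exact SHAP values of the original real-valued features. We claim no speedup over TreeSHAP.

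**Unequal factors.** The equal split can fail when features multiply the output by different factors, as happens for characters of $\mathbb Z_K^n$ with $K>2$. Already for two players and $v(S)=\prod_{j\in S}z_j$, we have $\phi_1(v)-\phi_2(v)=z_1-z_2$. Such games need a more general tool, such as the integral in Appendix A.1.
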